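# Total variation error bounds for mixed-integer mean-CVaR recourse models with convex costs, side constraints and multiple stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Beesten and Romeijnders showed that mixed-integer mean-CVaR recourse functions are close to convex functions when the right-hand side densities have small total variation. Their theorem requires two stages, linear costs, and a continuously distributed right-hand side in every row. We relax all three requirements, retaining integer constraint matrices and complete recourse. The second-stage cost may be any Lipschitz function that is the sum of a separable convex function and a smooth convex function. Only the rows that involve first-stage decisions need a density. We construct convex approximations whose uniform error is at most an explicit constant, determined by the constraint matrices, times the sum of two terms. One is linear in the total variations of these rows, and the other is the curvature of the non-separable part of the cost. Neither term can be omitted. The result can be iterated. For multistage models with nested mean-CVaR objectives, stagewise independent data, bounded technology matrices and uniformly Lipschitz separable convex costs, we obtain an error bound that is linear in the total variations and additive over the stages.

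**Keywords** Stochastic programming · Conditional value-at-risk · Mixed-integer convex recourse · Multistage models · Convex approximations

**Mathematics Subject Classification** 90C11 · 90C15 · 90C59

## 1 Introduction

Recourse models describe decisions that are taken under uncertainty and corrected once more is known. A decision maker who is concerned about bad outcomes may combine the expected cost with a risk measure such as conditional value-at-risk (CVaR). If some corrective actions are integer, the resulting objective is generally not convex. One remedy is to replace it by a convex function and to bound the error that this causes.

Van Beesten and Romeijnders [16, Theorem 1] did so for two-stage mixed-integer linear models with complete recourse and an integer recourse matrix. They constructed convex approximations of the CVaR recourse function at level $\beta$ with uniform error at most

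$$\frac{C}{1-\beta}\sum_{i}\mathbb E_{h_{-i}}\big[|\Delta|f_i(\cdot|h_{-i})\big].\tag{1}$$

The sum contains the total variations of the conditional densities of all components of the right-hand side $h$. The constant $C$ depends on the costs and the recourse matrix in an unspecified way.

Three restrictions limit this theorem. First, the cost must be linear, because the proof uses a decomposition of the right-hand side space into finitely many basis cones. Second, every row must have a dispersed right-hand side, which excludes a fixed capacity constraint or the upper bound of a binary variable. Third, there can be only two stages. The third restriction is tied to the first, since a cost-to-go function acts as a nonlinear, non-separable cost in the preceding stage.

In this paper we relax all three, still assuming integer constraint matrices and complete recourse. Theorem 1 covers Lipschitz costs that are the sum of a separable convex function and a convex function with curvature at most $\kappa$. It allows variable bounds and integer side constraints with arbitrarily distributed right-hand sides. Its error bound is

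$$C\big(\kappa+\theta\,\mathbb E[\ell V]\big).$$

Here $\ell$ is the Lipschitz constant of the cost, $\theta\le 1/(1-\beta)$, and $V$ is the total variation of only those rows that link the stages. The constant $C$ is explicit and depends on the constraint matrices alone. For separable costs $\kappa=0$, so the rate in (1) is retained regardless of the number of breakpoints. We show that no convex approximation can avoid either term. The theorem also strengthens (1) for linear models, where dispersion along the range of the technology matrix turns out to suffice if that range lies in a fixed rational subspace (Corollary 1).

One of our approximations has a curvature that is itself linear in $V$. It can therefore serve as the non-separable cost of the preceding stage without loss in the rate. For stagewise independent data and bounded technology matrices, this yields an error bound for multistage models with nested mean-CVaR objectives (Theorem 2). The errors of the stages add up, and the factors $1/(1-\beta)$ of different stages are never multiplied.

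Section 2 states the model and discusses related work. Section 3 treats two-stage models, Sect. 4 treats multistage models, and Sect. 5 concludes. Some auxiliary proofs are in the Appendix.

## 2 Problem formulation and literature review

### 2.1 Problem formulation

We study the model $\min_{x\in X}\{q_1(x)+\mathcal Q(x)\}$, where $X\subseteq\mathbb R^{n_1}$, the function $q_1$ is the first-stage cost, and

$$\mathcal Q(x):=\mathcal R\big[v(h-Tx)\big],\qquad \mathcal R:=(1-\rho)\,\mathbb E+\rho\,\mathrm{CVaR}_\beta,$$

with $\rho\in[0,1]$ and $\beta\in(0,1)$. The second-stage value function is

$$v(s):=\inf\{q(y)\mid Wy=s,\ y\in Y\},\qquad s\in\mathbb R^m,\tag{2}$$

where

$$P:=\{y\in I_1\times\dots\times I_n\mid Ay=b\},\qquad Y:=\{y\in P\mid y_j\in\mathbb Z,\ j\in J\}.$$

The $I_j$ are closed, possibly unbounded intervals. We call $Wy=s$ the *linking constraints* and $Ay=b$ the *side constraints*. Replacing $Y$ by $P$ in (2) gives the continuous relaxation $v_{\rm rel}$.

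The random data are $\xi=(\eta,h)$. The random vector $\eta$ determines $q$, $b$, $T$ and the intervals $I_j$ in a Borel measurable way, and we usually suppress the dependence on it. All value functions below arise from Borel data by partial minimization and integration. They are therefore lower semianalytic and universally measurable [1, Chap. 7], and expectations refer to completed measures.

Throughout, $\|\cdot\|$ is the maximum norm or its operator norm, and Lipschitz constants refer to this norm. For functions, $\|\cdot\|_\infty$ is the supremum over the whole domain. We write

$$\delta_t w(s):=w(s+t)+w(s-t)-2w(s).$$

**Definition 1** A finite convex function $g$ on $\mathbb R^n$ is *$\kappa$-smooth* if $\delta_zg(y)\le\kappa\|z\|^2$ for all $y$ and $z$.

For any subgradient of $g$ at $y$, the linearization errors at $y+z$ and $y-z$ are non-negative and sum to $\delta_zg(y)$. Hence a $\kappa$-smooth function is differentiable, and

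$$0\le g(y+z)-g(y)-\nabla g(y)z\le\kappa\|z\|^2.\tag{3}$$

**Assumption 1**

(a) The matrices $A$ and $W$ are deterministic and integer.

(b) For every $\eta$, we have $q(y)=\sum_{j=1}^nc_j(y_j)+g(y)$, where each $c_j:\mathbb R\to\mathbb R$ is convex and $g$ is $\kappa$-smooth for a deterministic $\kappa\ge0$. Moreover, $q$ is Lipschitz on $\mathbb R^n$ with a constant $\ell=\ell(\eta)$ satisfying $\mathbb E[\ell]<\infty$.

(c) For every $\eta$ and $s$, problem (2) is feasible and $v_{\rm rel}(s)>-\infty$. For every $x$, we have $\mathbb E|v_{\rm rel}(h-Tx)|<\infty$.

(d) Given $\eta$, the vector $h$ has a density $f=f(\cdot|\eta)$.

By Lemma 2(i) below, condition (c) may equally be imposed on $v$. The model of [16] is the case without side constraints in which $I_j=\mathbb R_+$ and $q(y)=qy$. Then $\kappa=0$ and $\ell=\|q\|_1$.

*Example 1* Suppose that power is bought in advance, and that generators are switched on and dispatched after demand is known. The demand balances, with penalized surplus and shortage, are the linking constraints. The on/off variables are binary, and integer output limits give deterministic side constraints. Convex quadratic fuel costs satisfy Assumption 1(b) with $\kappa=0$, since outputs are bounded and each $c_j$ can be continued linearly outside $I_j$. Neither the costs nor the side constraints are covered by [16]. △

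### 2.2 Conditional value-at-risk

By the minimization formula of Rockafellar and Uryasev [11], every integrable random variable $Z$ satisfies

$$\mathcal R[Z]=\min_{\zeta\in\mathbb R}\mathbb E[\phi_\zeta(Z)],\qquad \phi_\zeta(t):=(1-\rho)t+\rho\zeta+\tfrac{\rho}{1-\beta}(t-\zeta)^+.\tag{4}$$

Each $\phi_\zeta$ is convex, non-decreasing and Lipschitz with constant

$$\theta:=1-\rho+\frac{\rho}{1-\beta}.$$

The functional $\mathcal R$ is convex and monotone, and $\mathcal R[Z+a]=\mathcal R[Z]+a$ for constants $a$. By (4), $|\mathcal R[Z]-\mathcal R[Z']|\le\theta\,\mathbb E|Z-Z'|$.

### 2.3 Convex approximations of mixed-integer recourse models

Klein Haneveld et al. [7] studied convex approximations of simple integer recourse. Romeijnders et al. [14] bounded expectations of periodic functions by total variations. Combining such bounds with the asymptotic periodicity discovered by Gomory [5], Romeijnders et al. [12] obtained an error bound for general risk-neutral mixed-integer linear recourse. Van der Laan and Romeijnders [19] introduced generalized $\alpha$-approximations. The CVaR case was treated in [16], general distributions of a linear cost vector in the risk-neutral case in [17], and law invariant coherent risk measures in [18]. Bounds involving higher derivatives of the density appear in [20]. Kryeziu [8] recently derived bounds from the coordinate averages of the approximation residual.

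These papers concern two-stage models with linear costs. For multistage mixed-integer models there are cutting plane methods, such as those in [13, 21], but we know of no published total variation error bound.

We also build on the study of integer programs whose right-hand side ranges over a residue class. Cslovjecsek et al. [3] showed that integer cones are convex on suitable residue classes, and Eisenbrand and Rothvoss [4] obtained a corresponding description of the integer hull. Ligthart [9] proved that value functions of pure integer programs with separable convex costs are convex extensible on such classes. Proposition 1 below is an approximate counterpart of his theorem. It admits continuous variables and a non-separable cost, and its proof does not use [3, 4, 9]. The rounding of sign-compatible decompositions that we use comes from the proximity theorems of Cook et al. [2] and Hochbaum and Shanthikumar [6].

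#### 2.3.1 Total variation

For a function $f$ on $\mathbb R$, let $|\Delta|f$ be the supremum of $\sum_k|f(t_{k+1})-f(t_k)|$ over finite increasing sequences $(t_k)$.

**Definition 2** For a random vector $S\in\mathbb R^m$ with density $f$ and conditional densities $f_i(\cdot|s_{-i})$, put

$$V_i:=\mathbb E\big[|\Delta|f_i(\cdot|S_{-i})\big],\qquad V:=\sum_{i=1}^mV_i.$$

In the recourse model, $V=V(\eta)$ refers to the density $f(\cdot|\eta)$ of $h$.

For $m=1$ and $t>0$,

$$\int|f(s+t)-f(s)|\,ds=\int_0^t\sum_{k\in\mathbb Z}|f(s+kt+t)-f(s+kt)|\,ds\le t\,|\Delta|f.$$

Translating one coordinate at a time gives, for general $m$,

$$\int|f(s+t)-f(s)|\,ds\le\sum_{i=1}^m|t_i|V_i\le\|t\|V.\tag{5}$$

## 3 General two-stage mixed-integer mean-CVaR recourse models

Assumption 1 is in force in Sects. 3.1–3.3. Let $d$ be the maximum, and $p$ the least common multiple, of the absolute values of the non-zero subdeterminants of $\binom AW$. We write $s\equiv u$ if $s-u\in p\mathbb Z^m$, and we put

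$$L:=nd\ell,\qquad K:=2mnpd^2,\qquad M:=ndK,\qquad C:=8m^2n^5p^2d^7.\tag{6}$$

The argument has two parts. We first show that $v$ is almost convex on each residue class, with a defect controlled by the local curvature of $v_{\rm rel}$. We then show that under a dispersed distribution it matters little which class is used.

### 3.1 Convex envelopes on residue classes

In this subsection $\eta$ is fixed. We use the following standard decomposition.

**Lemma 1** *Every $z$ with $Az=0$ can be written as $z=\sum_{k=1}^n\mu_ka^k$ with $\mu_k\ge0$ and $Aa^k=0$, in such a way that each non-zero entry of $(a^k,Wa^k)$*

- *is an integer that divides $p$ and has absolute value at most $d$, and*
- *has the same sign as the corresponding entry of $(z,Wz)$.*

*Proof* See the Appendix. □

If $y,y'\in P$ and $z=y'-y$, then every point $y+\sum_k\mu_k'a^k$ with $0\le\mu_k'\le\mu_k$ lies coordinatewise between $y$ and $y'$. In particular, it belongs to $P$.

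**Definition 3** For $u\in\mathbb R^m$, let $v_u$ be the convex envelope of the restriction of $v$ to $u+p\mathbb Z^m$:

$$v_u(s):=\inf\Big\{\sum_k\pi_kv(s^k)\ \Big|\ s^k\equiv u,\ \pi_k\ge0,\ \sum_k\pi_k=1,\ \sum_k\pi_ks^k=s\Big\},$$

where all sums are finite.

The function $v_u$ is $p$-periodic in each coordinate of $u$, and $v_s(s)\le v(s)$.

**Lemma 2** *The following statements hold.*

(i) $v_{\rm rel}\le v\le v_{\rm rel}+L$.

(ii) *The function $v_{\rm rel}$ is convex and $L$-Lipschitz.*

(iii) *For every $u$, the function $v_u$ is convex and $L$-Lipschitz, and $v_{\rm rel}\le v_u\le v_{\rm rel}+2pL$.*

*Proof* See the Appendix. □

Being finite and convex, $v_u$ equals its biconjugate:

$$v_u(s)=\max_{\lambda\in\mathbb R^m}\Big\{\lambda s+\inf\{q(y)-\lambda Wy\mid y\in Y,\ Wy\equiv u\}\Big\}.$$

Thus $v_u$ is the Lagrangian bound in which the linking constraints are dualized while a congruence is kept.

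**Proposition 1** *Let $\omega(s):=\sum_{i=1}^m\delta_{Me_i}v_{\rm rel}(s)$, where $e_i$ is the $i$th unit vector. For every $s\in\mathbb R^m$,*

$$0\le v(s)-v_s(s)\le\omega(s)+K^2\kappa.\tag{7}$$

*Proof* Only the upper bound needs proof. Suppose first that the infimum defining $v_{\rm rel}$ is attained for every right-hand side. Fix $s$, a minimizer $y^*$ for $v_{\rm rel}(s)$, and a subgradient $\lambda$ of $v_{\rm rel}$ at $s$. We show that

$$v(s)\le q(y')-\lambda(Wy'-s)+\omega(s)+K^2\kappa\qquad\text{for all }y'\in Y\text{ with }Wy'\equiv s.\tag{8}$$

*Step 1: a separable minorant.* Define

$$F(y):=q(y)-q(y^*)-\lambda W(y-y^*),\qquad G(y):=g(y)-g(y^*)-\nabla g(y^*)(y-y^*).$$

For $y\in P$ we have $q(y)\ge v_{\rm rel}(Wy)\ge q(y^*)+\lambda(Wy-s)$, so $y^*$ minimizes $F$ on $P$. The function $F-G$ is separable and convex, and it has the same directional derivatives at $y^*$ as $F$. Hence $y^*$ also minimizes $F-G$ on $P$.

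Since $F-G$ is finite and $P$ is polyhedral, there is a multiplier $\lambda'$ such that $y^*$ minimizes $F(y)-G(y)-\lambda'A(y-y^*)$ over $I_1\times\dots\times I_n$. Write this function as $D(y)=\sum_jD_j(y_j)$ with $D_j(y_j^*)=0$, and redefine $D_j$ to be $+\infty$ outside $I_j$. Each $D_j$ is convex and non-negative, so it does not decrease as its argument moves away from $y_j^*$. By (3),

$$D(y)\le F(y)\le D(y)+\kappa\|y-y^*\|^2,\qquad y\in P.\tag{9}$$

*Step 2: inexpensive integer directions.* Fix $i$ and a sign $\epsilon\in\{-1,1\}$, and let $y$ be a minimizer for $v_{\rm rel}(s+\epsilon Me_i)$. By (9) and the subgradient inequality at $s-\epsilon Me_i$,

$$D(y)\le F(y)=v_{\rm rel}(s+\epsilon Me_i)-v_{\rm rel}(s)-\epsilon M\lambda_i\le\delta_{Me_i}v_{\rm rel}(s).$$

Decompose $y-y^*$ by Lemma 1. The sign condition gives $Wa^k=\epsilon\gamma_ke_i$ with $0\le\gamma_k\le d$. As $\sum_k\mu_k\gamma_k=M=ndK$, some $k$ has $\gamma_k>0$ and $\mu_k\ge K$. For this $k$, the point $y^*+Ka^k$ lies coordinatewise between $y^*$ and $y$. We have thus found an integer vector $a=a^{i,\epsilon}$ and a positive divisor $\gamma=\gamma^{i,\epsilon}$ of $p$ such that

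$$Aa=0,\qquad Wa=\epsilon\gamma e_i,\qquad\|a\|\le d,\qquad D(y^*+Ka)\le\delta_{Me_i}v_{\rm rel}(s).\tag{10}$$

*Step 3: moving $y'$ close to $y^*$.* Let $y'$ be as in (8). Decompose $y'-y^*=\sum_k\mu_ka^k$ by Lemma 1, and put

$$y'':=y'-\sum_kp\lfloor\mu_k/p\rfloor a^k.$$

This point lies coordinatewise between $y^*$ and $y'$, and it differs from $y'$ by an element of $p\mathbb Z^n$. Therefore $y''\in Y$, $D(y'')\le D(y')$, and $r:=s-Wy''\in p\mathbb Z^m$. The coefficients of the $a^k$ in $y''-y^*$ are smaller than $p$, so $\|y''-y^*\|\le npd$ and $\|r\|\le npd$.

*Step 4: restoring the right-hand side.* For each $i$, choose a sign $\epsilon_i$ with $r_i=\epsilon_i|r_i|$, and write $\bar a^i:=a^{i,\epsilon_i}$. Put

$$z:=\sum_{i=1}^m\frac{|r_i|}{\gamma^{i,\epsilon_i}}\,\bar a^i,\qquad\bar y:=y''+z.$$

The coefficients are non-negative integers, so $z$ is integer. Moreover $A\bar y=b$, $W\bar y=s$, and

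$$\|\bar y-y^*\|\le npd+mnpd^2\le K.$$

Suppose that $z_j>0$. Then $\bar a^i_j\ge1$ for some $i$, so $y_j''\le\bar y_j\le y_j^*+K\bar a_j^i$. By convexity, $D_j(\bar y_j)$ is at most the larger of the values of $D_j$ at these two endpoints. Hence

$$D_j(\bar y_j)\le D_j(y_j'')+\sum_{i=1}^mD_j(y_j^*+K\bar a_j^i).$$

The same inequality holds for $z_j<0$ by symmetry, and trivially for $z_j=0$. Summing over $j$ and using (10), we get $D(\bar y)\le D(y')+\omega(s)<\infty$. In particular $\bar y_j\in I_j$ for every $j$, so $\bar y$ is feasible in (2). By (9),

$$v(s)-q(y^*)\le F(\bar y)\le D(y')+\omega(s)+K^2\kappa\le F(y')+\omega(s)+K^2\kappa,$$

which is (8).

*Step 5: conclusion.* By (8), every $s'\equiv s$ satisfies $v(s)\le v(s')-\lambda(s'-s)+\omega(s)+K^2\kappa$. Averaging over points $s'$ with barycenter $s$ removes the term with $\lambda$ and proves (7).

In general, replace $q$ by $q+\varepsilon\|\cdot\|_1$ with $\varepsilon>0$, which changes only the separable part. On the closed set $\{y\in P\mid Wy=s\}$ the new cost is at least $v_{\rm rel}(s)+\varepsilon\|y\|_1$. So the relaxation attains its infimum, and (7) holds for the new cost. As $\varepsilon\downarrow0$, the perturbed versions of $v$, $v_{\rm rel}$ and $v_u$ decrease pointwise to the original ones, because infima may be interchanged. Inequality (7) passes to the limit. □

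### 3.2 Convex approximations of $\mathcal Q$

The function $v_s(s)$ fails to be convex only because the residue class moves with $s$. We obtain convex approximations by making the class independent of $x$.

**Definition 4** Let $U$ be uniformly distributed on $[0,p)^m$ and independent of $\xi$, and let $\alpha\in\mathbb R^m$. The *random-residue approximation* and the *$\alpha$-approximation* of $\mathcal Q$ are

$$\hat{\mathcal Q}(x):=\mathcal R\big[v_U(h-Tx)\big],\qquad\tilde{\mathcal Q}_\alpha(x):=\mathcal R\big[v_{h-\alpha}(h-Tx)\big].$$

Both are finite by Lemma 2. They are convex because every $v_u$ is convex and $\mathcal R$ is convex and monotone. The second extends the generalized $\alpha$-approximation of [16, 19]; see Sect. 3.4. The first takes the place of the shifted LP-relaxation. It keeps the cost of integrality random instead of replacing it by its mean, so it needs no correction of the kind explained in [16, Example 2].

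The next lemma shows that the curvature in Proposition 1 is small on average.

**Lemma 3** *If $w:\mathbb R^m\to\mathbb R$ is $L$-Lipschitz and $S$ has density $f$, then*

$$\mathbb E[\delta_tw(S)]\le L\|t\|\sum_{i=1}^m|t_i|V_i\le L\|t\|^2V.$$

*Proof* A change of variables gives

$$\mathbb E[\delta_tw(S)]=\int\big(w(s+t)-w(s)\big)\big(f(s)-f(s+t)\big)\,ds.$$

The first factor is at most $L\|t\|$ in absolute value. Now apply (5). □

The same lemma gives the property that we need for multistage models.

**Proposition 2** *If $\hat\kappa:=nd\,\theta\,\mathbb E[\ell\|T\|^2V]$ is finite, then $\hat{\mathcal Q}$ is $\hat\kappa$-smooth.*

*Proof* Fix $x$ and $z$, let $S:=h-Tx$, and let $\zeta$ attain the minimum (4) for $\hat{\mathcal Q}(x)$. Using this $\zeta$ at $x\pm z$ as well, we obtain

$$\delta_z\hat{\mathcal Q}(x)\le\mathbb E\big[\delta_{Tz}(\phi_\zeta\circ v_U)(S)\big].$$

Given $(\eta,U)$, the function $\phi_\zeta\circ v_U$ is $\theta L$-Lipschitz and $S$ has a translate of $f$ as its density. By Lemma 3, the right-hand side is at most $\theta\,\mathbb E[L\|T\|^2V]\,\|z\|^2$. □

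### 3.3 Total variation error bounds

It remains to estimate the effect of changing the residue class. The bounds of [14] treat periodic functions. We need a version for functions that are periodic in one argument and convex in another. As in [8], we average over one coordinate at a time.

**Lemma 4** *Let $w(u,s)$ be a universally measurable function on $\mathbb R^m\times\mathbb R^m$ that is $p$-periodic in each $u_i$, and convex and $L$-Lipschitz in $s$. Suppose that $|w(u,s)-w(u',s)|\le\Gamma$ for all $u,u',s$. Let $S$ have a density, and let $U$ be uniform on $[0,p)^m$ and independent of $S$. Then, for every $\nu\in\mathbb R^m$,*

$$\big|\mathbb E[w(S+\nu,S)-w(U,S)]\big|\le\big(\tfrac13\Gamma p+Lp^2\big)V.$$

*Proof* Replacing $w(u,s)$ by $w(u+\nu,s)$, we may assume that $\nu=0$.

First let $m=1$. Put $\bar w(s):=\mathbb E[w(U,s)]$ and $\chi(s):=w(s,s)-\bar w(s)$, so that $|\chi|\le\Gamma$. Let $Z$ be independent of $S$ with density $(p-|r|)^+/p^2$. Then $\mathbb E|Z|=p/3$, and (5) gives

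$$\big|\mathbb E[\chi(S)]-\mathbb E[\chi(S+Z)]\big|\le\tfrac13\Gamma pV.\tag{11}$$

Every convex function $\varphi$ on $\mathbb R$ satisfies, for $0\le r\le p$,

$$0\le\big(1-\tfrac rp\big)\varphi(s+r)+\tfrac rp\,\varphi(s+r-p)-\varphi(s)\le\delta_p\varphi(s).\tag{12}$$

Indeed, these expressions do not change when an affine function is subtracted from $\varphi$. We may thus assume that $\varphi\ge0=\varphi(s)$, and then (12) follows from the monotonicity of $\varphi$ on either side of $s$.

Pairing the values $r$ and $r-p$ of $Z$ and using periodicity, we find

$$\mathbb E[w(s+Z,s+Z)]=\frac1p\int_0^p\Big[\big(1-\tfrac rp\big)w(s+r,s+r)+\tfrac rp\,w(s+r,s+r-p)\Big]dr.$$

Apply (12) to $\varphi=w(s+r,\cdot)$ and average over $r$. This shows that $\mathbb E[w(s+Z,s+Z)]-\bar w(s)$ lies in $[0,\delta_p\bar w(s)]$. Applying (12) to $\varphi=\bar w$ shows that $\mathbb E[\bar w(s+Z)]-\bar w(s)$ lies in the same interval. Hence $|\mathbb E[\chi(s+Z)]|\le\delta_p\bar w(s)$ for every $s$. By Lemma 3, $|\mathbb E[\chi(S+Z)]|\le Lp^2V$. Together with (11), this settles the case $m=1$.

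For general $m$, let $w^i$ be the average of $w$ over $(u_1,\dots,u_i)\in[0,p)^i$, with $w^0=w$. Each $w^i$ satisfies the hypotheses of the lemma. Condition on $S_{-i}$, and apply the one-dimensional case to $w^{i-1}$ as a function of $(u_i,s_i)$, with $u_j=s_j=S_j$ for $j\ne i$. Taking expectations gives

$$\big|\mathbb E[w^{i-1}(S,S)-w^i(S,S)]\big|\le\big(\tfrac13\Gamma p+Lp^2\big)V_i.$$

Summing over $i$ completes the proof. □

**Theorem 1** *Under Assumption 1, the convex functions $\hat{\mathcal Q}$ and $\tilde{\mathcal Q}_\alpha$, $\alpha\in\mathbb R^m$, satisfy*

$$\max\big\{\|\mathcal Q-\hat{\mathcal Q}\|_\infty,\ \|\mathcal Q-\tilde{\mathcal Q}_\alpha\|_\infty\big\}\le C\big(\kappa+\theta\,\mathbb E[\ell V]\big),$$

*where $C=8m^2n^5p^2d^7$ and $\theta=1-\rho+\rho/(1-\beta)$.*

*Proof* Fix $x$, and put $S:=h-Tx$ and $\mathcal Q^*:=\mathcal R[v_S(S)]$. By Proposition 1 and the properties of $\mathcal R$ in Sect. 2.2,

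$$0\le\mathcal Q(x)-\mathcal Q^*\le K^2\kappa+\theta\,\mathbb E[\omega(S)].$$

Given $\eta$, Lemma 3 applied to $v_{\rm rel}$ with $t=Me_i$, $i=1,\dots,m$, yields $\mathbb E[\omega(S)\mid\eta]\le M^2LV$. Thus

$$|\mathcal Q(x)-\mathcal Q^*|\le K^2\kappa+\theta M^2\,\mathbb E[LV].\tag{13}$$

Next, fix $\zeta$ and $\eta$. By Lemma 2(iii), the function $w(u,s):=\phi_\zeta(v_u(s))$ satisfies the hypotheses of Lemma 4 with Lipschitz constant $\theta L$ and $\Gamma=2p\theta L$. Hence, for every $\nu$,

$$\big|\mathbb E[\phi_\zeta(v_{S+\nu}(S))-\phi_\zeta(v_U(S))\mid\eta]\big|\le2p^2\theta LV.$$

We use this with $\nu=0$ and with $\nu=Tx-\alpha$, which is fixed given $\eta$. The bound does not depend on $\zeta$. Taking expectations and minimizing over $\zeta$ therefore gives

$$|\mathcal Q^*-\hat{\mathcal Q}(x)|\le2p^2\theta\,\mathbb E[LV],\qquad|\tilde{\mathcal Q}_\alpha(x)-\hat{\mathcal Q}(x)|\le2p^2\theta\,\mathbb E[LV].\tag{14}$$

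By (13) and (14), both errors are at most $K^2\kappa+(M^2+4p^2)nd\,\theta\,\mathbb E[\ell V]$. Finally, (6) gives $K^2\le C$ and $(M^2+4p^2)nd\le2M^2nd=C$. □

The distribution of the side data $b$ and $I_j$ affects the bound only through the conditioning in the definition of $V$. For separable costs the bound vanishes with $\mathbb E[\ell V]$. For non-separable costs the term $\kappa$ remains. The next result shows that both terms are needed in any bound whose constant depends only on $A$ and $W$. Let $e(\mathcal Q)$ be the infimum of $\|\mathcal Q-\Phi\|_\infty$ over all convex functions $\Phi$.

**Proposition 3** *There are models satisfying Assumption 1 with $m=p=d=1$ and $n=2$ that have the following properties.*

(i) *For $\rho=1$ and every $\beta$, there are models with $\kappa=0$, $\ell=1$ and arbitrarily small $V$ such that $e(\mathcal Q)\ge\theta V/16$.*

(ii) *For all $\kappa>0$, $\rho$, $\beta$ and every density of $h$, there is a $\kappa$-smooth cost with $\ell\le\kappa/2$ such that $e(\mathcal Q)\ge\kappa/65$.*

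*Proof* See the Appendix. □

### 3.4 Models with linear costs

Consider the model of [16], in which $v(s)=\min\{qy\mid Wy=s,\ y\in Y\}$ and $Y=\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}$. We first show that the proof of Theorem 1 covers the generalized $\alpha$-approximation of that paper, so that we recover its bound (14) with an explicit constant.

*Remark 1* That approximation is obtained by replacing $v_u$ in $\tilde{\mathcal Q}_\alpha$ with

$$v'_u(s):=\max_k\{\lambda^ks+\psi^k(u)\}.$$

Here $k$ runs over dual feasible bases $B^k$ with multipliers $\lambda^k$ such that $v_{\rm rel}(s)=\max_k\lambda^ks$. The number $\lambda^ku+\psi^k(u)$ is the value at $u$ of the Gomory relaxation, in which the basic variables are not restricted in sign.

The matrix $p(B^k)^{-1}$ is integer, basic variables have zero reduced cost, and adding multiples of $p$ makes them non-negative without changing the residue of $Wy$. Hence

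$$\psi^k(u)=\inf\{qy-\lambda^kWy\mid y\in Y,\ Wy\equiv u\}\ge0.$$

It follows that $v_{\rm rel}\le v'_u\le v_u$, so $v'_u$ has all the properties in Lemma 2(iii). Linear programs with finite value attain it, so (8) applies with the $\lambda^k$ that is optimal at $s$. It gives (7) for $v'_s(s)$. The proof of Theorem 1 uses only these properties and periodicity in $u$. △

Side constraints also let us confine the dispersion to the directions in which the first stage acts.

**Corollary 1** *Consider the linear model with $W$ integer, $v$ finite, $\mathbb E\|q\|_1<\infty$, and $v(h-Tx)$ integrable for every $x$. Suppose that*

$$T=NT',\qquad h=h^0+Nh'$$

*for a deterministic matrix $N\in\mathbb Z^{m\times r}$, and that $h'$ has a density given $(q,T',h^0)$, with total variation $V'$ as in Definition 2. Then there is a convex function $\hat{\mathcal Q}$ with*

$$\|\mathcal Q-\hat{\mathcal Q}\|_\infty\le C'\theta\,\mathbb E\big[\|q\|_1V'\big],$$

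*where $C'$ depends only on $W$ and $N$.*

*Proof* Introduce free continuous variables $z\in\mathbb R^r$ with zero cost. Replace $Wy=h-Tx$ by the side constraints $Wy-Nz=h^0$ and the linking constraints $z=h'-T'x$. This leaves $\mathcal Q$ unchanged, and Theorem 1 applies with $\eta=(q,T',h^0)$. □

*Example 2* Let $m\ge2$, let $q$ be deterministic, and suppose that $x$ is a scalar with $T=N\in\mathbb Z^m$. Let $h^0$ be standard normal, and let $h'$ be an independent normal variable with variance $\sigma^2$. Then $h$ has covariance matrix $\Sigma=I+\sigma^2NN^\top$, and the sum in (1) is

$$\sqrt{2/\pi}\,\sum_i\sqrt{(\Sigma^{-1})_{ii}}\ \ge\ \sqrt{2/\pi}\,\sqrt{\operatorname{tr}\Sigma^{-1}}\ \ge\ \sqrt{2(m-1)/\pi}.$$

So (1) stays bounded away from zero as $\sigma\to\infty$. In contrast, $V'=\sqrt{2/\pi}/\sigma$, and Corollary 1 gives an error of order $1/\sigma$. △

## 4 Multistage mixed-integer mean-CVaR recourse models

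### 4.1 Convex approximations

Consider $H$ stages with a nested risk objective in the sense of [15]. Each stage $t\ge2$ has data as in Sect. 2, indexed by $t$. The problem is $\min_{x\in X}\{q_1(x)+\mathcal Q_2(x)\}$, where $\mathcal Q_{H+1}:=0$ and

$$\mathcal Q_t(x):=\mathcal R_t\Big[\inf\{q_t(y)+\mathcal Q_{t+1}(y)\mid W_ty=h_t-T_tx,\ y\in Y_t\}\Big].\tag{15}$$

The argument $x$ is the decision of stage $t-1$, and it may have both integer and continuous components. Let $\mathcal Q^{\rm rel}_t$ be defined by the same recursion with $P_t$ in place of $Y_t$.

**Assumption 2** The vectors $\xi_2,\dots,\xi_H$ are independent, and the following conditions hold for $t=2,\dots,H$.

(a) The matrices $A_t$ and $W_t$ are deterministic and integer, and $\|T_t\|\le\tau_t$ for a constant $\tau_t$.

(b) For every $\eta_t$, the cost $q_t$ is the sum of a finite separable convex function and a $\kappa_t$-smooth function, and $q_t+\mathcal Q^{\rm rel}_{t+1}$ is $\ell_t$-Lipschitz on $\mathbb R^{n_t}$. The numbers $\kappa_t$ and $\ell_t$ are deterministic.

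(c) For every $\eta_t$ and $s$, some $y\in Y_t$ satisfies $W_ty=s$, and $\inf\{q_t(y)+\mathcal Q^{\rm rel}_{t+1}(y)\mid W_ty=s,\ y\in P_t\}$ is finite. For every $x$, this infimum is integrable at $s=h_t-T_tx$.

(d) Given $\eta_t$, the vector $h_t$ has a density, and its total variation has a finite expectation $\bar V_t$.

The constants $\ell_t$ concern only the continuous relaxation. They exist whenever each $q_t$ is Lipschitz uniformly in $\eta_t$, by backward induction with the proof of Lemma 2(ii). In general they may grow with the horizon, but Example 3 gives a common situation in which they do not.

**Definition 5** Put $\hat{\mathcal Q}_{H+1}:=0$. For $t=H,\dots,2$, let $\hat{\mathcal Q}_t$ be the random-residue approximation of the two-stage model that has the data of stage $t$ and the cost $q_t+\hat{\mathcal Q}_{t+1}$.

These functions determine a policy for the original mixed-integer problem. The *greedy policy* minimizes $q_1+\hat{\mathcal Q}_2$ over $X$. At each later stage it minimizes $q_t+\hat{\mathcal Q}_{t+1}$ over the mixed-integer feasible set in (15).

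### 4.2 Error bounds

Let $C_t$ be the constant from (6) for stage $t$. Put $\hat\kappa_{H+1}:=0$ and, for $t=2,\dots,H$,

$$\hat\kappa_t:=n_td_t\tau_t^2\,\theta_t\ell_t\bar V_t,\qquad\varepsilon_t:=C_t\big(\kappa_t+\hat\kappa_{t+1}+\theta_t\ell_t\bar V_t\big).$$

**Theorem 2** *Under Assumption 2, the functions $\hat{\mathcal Q}_t$ are finite, convex and differentiable, and*

$$\|\mathcal Q_t-\hat{\mathcal Q}_t\|_\infty\le\sum_{r=t}^H\varepsilon_r,\qquad t=2,\dots,H.\tag{16}$$

*In particular, if all stage costs are separable, then*

$$\|\mathcal Q_2-\hat{\mathcal Q}_2\|_\infty\le\sum_{t=2}^H\big(C_t+C_{t-1}n_td_t\tau_t^2\big)\,\theta_t\ell_t\bar V_t,\tag{17}$$

*where $C_1:=0$. Moreover, under Assumption 2, if the minimizers defining the greedy policy exist and are chosen measurably, then its objective value exceeds the optimal value by at most $2\sum_{t=2}^H\varepsilon_t$.*

*Proof* We prove by backward induction that $\hat{\mathcal Q}_t$ is $\hat\kappa_t$-smooth, that $\hat{\mathcal Q}_t-\mathcal Q^{\rm rel}_t$ is bounded, and that (16) holds. All three claims are trivial for $t=H+1$. Assume them for $t+1$, and put $\hat q_t:=q_t+\hat{\mathcal Q}_{t+1}$.

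We check Assumption 1 for the two-stage model with cost $\hat q_t$. This cost is the sum of a separable convex function and a $(\kappa_t+\hat\kappa_{t+1})$-smooth function. It is convex and lies at a bounded distance from the $\ell_t$-Lipschitz function $q_t+\mathcal Q^{\rm rel}_{t+1}$. It is therefore $\ell_t$-Lipschitz, by (19) in the Appendix. Its relaxed value function differs from the one in Assumption 2(c) by at most $\|\hat{\mathcal Q}_{t+1}-\mathcal Q^{\rm rel}_{t+1}\|_\infty$, so it is finite and integrable. Thus Assumption 1 holds.

By Proposition 2, $\hat{\mathcal Q}_t$ is $\hat\kappa_t$-smooth. By Lemma 2(iii),

$$\|\hat{\mathcal Q}_t-\mathcal Q_t^{\rm rel}\|_\infty\le2p_tn_td_t\ell_t+\|\hat{\mathcal Q}_{t+1}-\mathcal Q^{\rm rel}_{t+1}\|_\infty<\infty.$$

Let $\bar{\mathcal Q}_t$ be the right-hand side of (15) with $\hat{\mathcal Q}_{t+1}$ in place of $\mathcal Q_{t+1}$. This is the exact recourse function of the two-stage model with cost $\hat q_t$, so Theorem 1 gives

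$$\|\bar{\mathcal Q}_t-\hat{\mathcal Q}_t\|_\infty\le\varepsilon_t.\tag{18}$$

Both the infimum and $\mathcal R_t$ are monotone and commute with the addition of constants. Hence $\|\mathcal Q_t-\bar{\mathcal Q}_t\|_\infty\le\|\mathcal Q_{t+1}-\hat{\mathcal Q}_{t+1}\|_\infty$. With (18), this proves (16) and completes the induction. Setting $\kappa_t=0$ and collecting terms gives (17).

Finally, let $\mathcal Q_t^\dagger$ be the cost-to-go of the greedy policy. Thus $\mathcal Q^\dagger_{H+1}=0$ and $\mathcal Q_t^\dagger(x)=\mathcal R_t[q_t(y_t)+\mathcal Q^\dagger_{t+1}(y_t)]$, where $y_t$ is the greedy decision. We also have $\bar{\mathcal Q}_t(x)=\mathcal R_t[q_t(y_t)+\hat{\mathcal Q}_{t+1}(y_t)]$. By (18),

$$\|\mathcal Q_t^\dagger-\hat{\mathcal Q}_t\|_\infty\le\varepsilon_t+\|\mathcal Q_{t+1}^\dagger-\hat{\mathcal Q}_{t+1}\|_\infty.$$

So both $\mathcal Q_2^\dagger$ and $\mathcal Q_2$ are within $\sum_t\varepsilon_t$ of $\hat{\mathcal Q}_2$. The last claim follows because the greedy first-stage decision minimizes $q_1+\hat{\mathcal Q}_2$. □

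*Example 3* Let Assumption 2 hold, with the same $A$, $W$, $\rho$ and $\beta$ at all stages and with $\|T_t\|\le\tau$. Suppose that the stage costs are separable and $\ell_0$-Lipschitz. Suppose also that each linking row has non-negative, unbounded, continuous surplus and shortage variables with unit costs in $[0,\bar q]$, which occur in no other constraint of any stage.

These variables can absorb any change in the right-hand side. Each relaxed value function is therefore $m\bar q$-Lipschitz, and we may take $\ell_t=\ell_0+m\bar q\tau$ for all $t$.

If $h_t$ is independent of $\eta_t$ and has independent normal components with standard deviations at least $\sigma$, then $\bar V_t\le m\sqrt{2/\pi}/\sigma$. Theorem 2 gives

$$\|\mathcal Q_2-\hat{\mathcal Q}_2\|_\infty\le C'\,\frac{H-1}{(1-\beta)\,\sigma},$$

where $C'$ depends only on $A$, $W$, $\tau$, $\ell_0$ and $\bar q$. The error per stage is thus of order $1/\sigma$, uniformly in the horizon. △

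## 5 Summary and conclusions

We have shown that the total variation error bound of [16] does not depend on linear costs or on randomness in every row. With integer constraint matrices and complete recourse, it holds for all Lipschitz separable convex costs, and only the linking rows need to be dispersed. A smooth non-separable cost adds a term proportional to its curvature, and this term cannot be avoided. The random-residue approximation has curvature of the same order as the total variation term. This allowed us to extend the bound, at the same rate, to multistage models with nested mean-CVaR objectives and stagewise independent data.

Several questions remain. The constant $C$ is conservative. It is polynomial in $m$ and $n$ for totally unimodular $\binom AW$, but in general $p$ can be exponential in $d$. We make no claim about computational complexity, since evaluating $v_u$ involves mixed-integer subproblems. Finally, Theorem 2 requires a dispersed right-hand side in every linking row, and it does not cover dependence between stages.

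## Appendix: Remaining proofs

*Proof of Lemma 1* The vectors $(z,Wz)$ with $Az=0$ form the kernel of

$$\bar A:=\begin{pmatrix}A&0\\W&-I\end{pmatrix},$$

which has dimension at most $n$. By the conformal decomposition theorem [10], every non-zero vector in a subspace of dimension at most $n$ is a sum of at most $n$ vectors of minimal support in that subspace, each of whose non-zero entries has the sign of the corresponding entry of the sum.

By Cramer's rule, a kernel vector of minimal support has a positive multiple whose non-zero entries are, up to sign, subdeterminants of $\bar A$. Up to sign, every non-zero subdeterminant of $\bar A$ is either $1$ or a subdeterminant of $\binom AW$. We add zero terms if there are fewer than $n$. □

*Proof of Lemma 2* The arguments use only that (2) is feasible for all $s$, that $q$ is convex and $\ell$-Lipschitz, and, in (ii) and (iii), that $v_{\rm rel}$ is finite.

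(i) Let $y\in P$ and $y'\in Y$ satisfy $Wy=Wy'=s$. In the decomposition of $y'-y$ from Lemma 1, we have $Wa^k=0$ for all $k$. The point $y'-\sum_k\lfloor\mu_k\rfloor a^k$ is therefore feasible in (2), and it is within distance $nd$ of $y$. Hence $v(s)\le q(y)+nd\ell$. Taking the infimum over $y$ gives the upper bound. The lower bound holds because $Y\subseteq P$.

(ii) Convexity follows from the convexity of $q$ and $P$. Let $y,y'\in P$ satisfy $Wy=s$ and $Wy'=s'$. Decompose $y'-y$ and delete all terms with $Wa^k=0$. By integrality and the sign condition, each remaining term has $\mu_k\le\|s'-s\|$. Adding these terms to $y$ gives a point $y''\in P$ with $Wy''=s'$ and $\|y''-y\|\le nd\|s'-s\|$. Thus $v_{\rm rel}(s')\le v_{\rm rel}(s)+L\|s'-s\|$.

(iii) The function $v_u$ is convex by construction, and $v_u\ge v_{\rm rel}$ because $v_{\rm rel}$ is a convex minorant of $v$. Every $s$ is a convex combination of points $s^k\equiv u$ with $\|s^k-s\|\le p$. By (i) and (ii),

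$$v(s^k)\le v_{\rm rel}(s)+(1+p)L\le v_{\rm rel}(s)+2pL,$$

which proves the upper bound.

Finally, suppose that a convex function $w$ is within a distance $\Gamma$ of an $L$-Lipschitz function. For all $r\ge1$,

$$w(s+t)-w(s)\le\frac{w(s+rt)-w(s)}{r}\le L\|t\|+\frac{2\Gamma}{r}.\tag{19}$$

Letting $r\to\infty$ shows that $w$ is $L$-Lipschitz. This applies to $v_u$. □

*Proof of Proposition 3* A convex function has non-negative second differences. Hence, for all $x$ and $t$,

$$e(\mathcal Q)\ge-\tfrac14\,\delta_t\mathcal Q(x).\tag{20}$$

In both parts we take $T=1$ and use no side constraints.

(i) Let $v(s)=\min\{y_1\mid y_1-y_2=s,\ y_1\in\mathbb Z,\ y_2\ge0\}=\lceil s\rceil$. Choose $k\in\{\frac12,\frac32,\dots\}$, and let $h$ be uniform on $[0,\theta k]$, where $\theta=1/(1-\beta)$. Then $V=2/(\theta k)$. Since $v$ is non-decreasing,

$$\mathcal Q(x)=\frac1k\int_{\theta k-k}^{\theta k}\lceil t-x\rceil\,dt.$$

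The function $\lceil t\rceil-t-\frac12$ has period $1$. Its integral is $\frac18$ over $[0,\frac12]$ and $-\frac18$ over $[\frac12,1]$. So $\mathcal Q$ is an affine function plus a periodic function, and the periodic part equals $1/(8k)$ at $x_0:=\theta k-k$ and $-1/(8k)$ at $x_0\pm\frac12$. By (20), $e(\mathcal Q)\ge1/(8k)=\theta V/16$.

(ii) Let $\chi(t):=t^2/8$ for $|t|\le1$, and $\chi(t):=(2|t|-1)/8$ otherwise. For $0<\varepsilon\le1$, put

$$q(y)=g(y):=\kappa\,\chi(y_1-\varepsilon y_2).$$

The derivative $\chi'$ is bounded by $\frac14$ in absolute value and is $\frac14$-Lipschitz. Therefore $g$ is $\kappa$-smooth and $\frac\kappa2$-Lipschitz. With $y_1\in\mathbb Z$, $y_2\in\mathbb R$ and the linking constraint $y_2=s$, we obtain

$$v(s)=\tfrac\kappa8\operatorname{dist}(\varepsilon s,\mathbb Z)^2.$$

As $\varepsilon\downarrow0$, bounded convergence and the $L^1$-continuity of $\mathcal R$ give

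$$\mathcal Q(0)=\mathcal Q(1/\varepsilon)\to0,\qquad\mathcal Q\big(1/(2\varepsilon)\big)\to\kappa/32.$$

By (20), $\liminf_{\varepsilon\downarrow0}e(\mathcal Q)\ge\kappa/64$. Every sufficiently small $\varepsilon$ therefore gives the claim. □
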